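\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Spurious Local Minima Survive Any Over-Parameterization\\ for Nearly All Wide ReLU Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the squared loss of a sum of $n$ ReLU neurons fitted to a sum of $k$ ReLU neurons, with standard Gaussian inputs in $\R^d$. Safran and Shamir certified spurious local minima for orthonormal targets of certain sizes $k\le 20$, with $n\le k+1$. They deduced the same for random targets when $d$ is much larger than $k$, and conjectured that larger $n$ removes these minima. We show that for typical wide targets no value of $n$ does. If $d\geq 2$ is fixed, or $C\log k\le d\le k^{1/C}$, then with probability tending to one as $k\to\infty$, a Gaussian target has spurious local minima at \emph{every} width $n\ge k$. At $n=k$ no assumption on the dimension is needed: for every $d\ge2$, nearly all large targets have at least $2^{k/\log^9k}$ spurious local minima. When $d=o(k/\log k)$ there are at least $2^{(1-o(1))k}$, for each $k\le n\le k+d/2$. The proofs are not computer-assisted.
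\end{abstract}

\section{Introduction}

Wide neural networks are often easier to train than narrow ones. A natural explanation is that extra neurons open new descent directions, until no bad local minimum is left. A standard model for testing this explanation is the objective
\begin{equation}\label{eq:obj}
F(w_1,\dots,w_n)=\frac12\,\E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^n[w_i^\top x]_+-\sum_{j=1}^k[v_j^\top x]_+\Big)^2,
\end{equation}
where $[z]_+=\max\{z,0\}$, the \emph{target} $v_1,\dots,v_k\in\R^d$ is fixed, and $n\ge k$.

Safran and Shamir \cite{SS} proved that $F$ has spurious local minima for orthonormal targets when $6\le n=k\le20$, and for several pairs with $n=k+1\le 20$. Random vectors become orthogonal as $d\to\infty$, so the same holds for nearly all targets of these sizes in very high dimension. Their experiments found no such minima for $n\ge k+2$, and they conjectured that enough over-parameterization eliminates them. This leaves two questions. Are spurious minima typical when the target is far from orthogonal, for instance when $k>d$? If so, does over-parameterization remove them?

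We answer the first question positively in every dimension $d\geq2$. Our main result answers the second negatively: in fixed dimension, and in all dimensions between $C\log k$ and $k^{1/C}$, nearly all large targets have spurious local minima at all widths $n\ge k$ at once.

A random target has no symmetry that could reduce the problem to a few variables. Instead, we use the $2^k$ ways of reversing its neurons. A reversal changes the network by a linear function, and a good choice of signs makes this function tiny. Enough freedom then remains to shape the residual, so that it confines any number of surplus neurons to a small cone.

Section~\ref{sec:main} states the results and the key lemma, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related Work}

Most later work on \eqref{eq:obj} concerns orthonormal targets and small perturbations of them. Arjevani and Field \cite{AF20,AF21,AF22} used permutation symmetry to construct infinite families of spurious minima with $n=k$ and $n=k+1$. They also showed that the families they study are annihilated by one or two extra neurons. Safran, Yehudai and Shamir \cite{SYS} gave conditions under which splitting a neuron turns a spurious minimum into a saddle. Huang, Loureiro and Sarao Mannelli \cite{HLS} organize the minima by the number of neurons anti-aligned with the target. Such reversed neurons already appear in the examples of \cite{SS}, and they are our starting point.

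The closest result to our main theorem is due to Zimmermann, Grillo, Balakin and Loho \cite{ZGBL}. They exhibit one target, with $d=2$ and $k=3$, that has spurious minima at every width $n\ge3$. They certify a minimum at which the residual has positive curvature at one neuron, and then split that neuron, in the tradition of Fukumizu and Amari \cite{FA}. Our Lemma~\ref{lem:trap} is a variant of this principle. What is new here is that the phenomenon holds for nearly all targets, and in high dimension.

Zhou, Ge and Jin \cite{ZGJ} proved convergence from small loss when the linear part of the network is fitted separately. They also observed that reversing neurons whose sum is zero preserves the network function. Our Lemma~\ref{lem:stab} is in the spirit of their description of low-loss networks. Finally, we use a random subset sum estimate of the kind proved by Lueker \cite{Lu} and Becchetti et al.\ \cite{Be}, and the rounding argument of Beck and Fiala \cite{BF}.

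\section{Main Result and Proof Technique}\label{sec:main}

Since $n\ge k$, the minimal value of $F$ is zero, and a local minimum is \emph{spurious} if its value is positive. Write $\bar w=w/|w|$. We count two minima as \emph{distinct} only if their measures $\sum_i|w_i|\delta_{\bar w_i}$ differ, so permuting or splitting neurons produces nothing new. A \emph{Gaussian target} has i.i.d.\ neurons $v_j\sim\mathcal N(0,I_d)$; by homogeneity the variance is irrelevant. \emph{With high probability} (w.h.p.) means with probability tending to one as $k\to\infty$, uniformly over the stated range of $d$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Suppose that
\[
\text{(i) $d\ge2$ is fixed,}\qquad\text{or}\qquad\text{(ii) } C_0\log k\le d\le k^{1/C_0}.
\]
Then w.h.p.\ over a Gaussian target, $F$ has a spurious local minimum for all $n\ge k$ simultaneously. At this minimum all $n$ neurons are nonzero and $F\ge k^{-C}$.
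\end{theorem}

For smaller widths we can treat more dimensions, and count the minima.

\begin{theorem}\label{thm:count}
There is an absolute constant $C$ such that, for a Gaussian target in any dimension $d\ge2$, w.h.p.\ the number of distinct spurious local minima of $F$ is
\begin{enumerate}
\item[(a)] at least $2^{k/\log^9k}$ for $n=k$;
\item[(b)] at least $\lfloor 2^kk^{-Cd}\rfloor$ for every $n$ with $k\le n\le k+d/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
There is an absolute constant $c>0$ such that, for every fixed $N$ and all $2\le d\le ck/\log k$, a Gaussian target w.h.p.\ has spurious local minima for each $k\le n\le k+N$.
\end{corollary}

In high dimension, part (a) comes from a deterministic statement. It applies to orthonormal targets, but does not require near-orthogonality.

\begin{theorem}\label{thm:det}
Fix $\rho<1$ and let $n=k\ge k_0(\rho)$. Suppose that $\frac12\le|v_j|\le2$ for all $j$, and $|\bar v_i^\top\bar v_j|\le\rho$ for $i\ne j$. Let $\kappa$ be the spectral norm of the matrix with columns $v_j$. Then $F$ has a distinct spurious local minimum for each $S\subseteq[k]$ with
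\[
0<\Big|\sum_{j\in S}v_j\Big|\le\frac{\sqrt k}{\kappa\log^3k}.
\]
\end{theorem}

\begin{remark}
The results are asymptotic in $k$. Theorem~\ref{thm:main} does not cover unbounded dimensions below $C_0\log k$, dimensions above $k^{1/C_0}$, or orthonormal targets. The minima we construct have small loss, and we make no claim about how often gradient descent reaches them.
\end{remark}

We now describe the proof of Theorem~\ref{thm:main}. Let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2=L^2(\mathcal N(0,I_d))$. Consider the functions $\phi(w)=|w^\top x|$ and $\psi(w)=\phi(w)+w^\top x=2[w^\top x]_+$ of $x$. Then
\[
F=\tfrac18\|R\|^2,\qquad R=\sum_i\psi(w_i)-\sum_j\psi(v_j).
\]
The derivatives of $\phi$ and $\psi$ at $u\ne0$ are the maps $\R^d\to L^2$ given by
\[
J_ua=\sign(u^\top x)\,a^\top x,\qquad D_ua=J_ua+a^\top x .
\]
The \emph{potential} of $f\in L^2$ is $P_f(u)=\ip f{\psi(u)}$. It is positively homogeneous, with gradient $D_u^*f$. A small new neuron in direction $u$ increases the loss if $P_R(u)>0$.

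Given signs $\epsilon\in\{\pm1\}^k$, put
\[
u_j=\epsilon_jv_j,\qquad b=b(\epsilon)=\sum_j(u_j-v_j).
\]
The network $u_1,\dots,u_k$ has residual $b^\top x$. Let $\T$ be the sum of the ranges of $D_{u_1},\dots,D_{u_k}$, and let $\T_j$ be the same sum with index $j$ omitted. Let $q$ be the projection of $b^\top x$ onto $\T^\perp$. To first order, $q$ is the residual left after the $k$ neurons adjust optimally. Its odd part is a linear function, which we denote by $\lambda^\top x$.

Call a target \emph{regular} if each $v_j$ has norm at most $k$, and has distance at least $k^{-4}$ from the span of any $\lfloor d/2\rfloor$ others. The \emph{target lines} are the lines $\R v_j$. Call a closed convex cone $\Cone$ \emph{admissible for $j$} if it contains all vectors within angle $k^{-6}$ of $u_j$, and each of its nonzero vectors makes an acute angle with $u_j$ and an angle at least $k^{-6}$ with every other target line.

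\begin{lemma}\label{lem:trap}
There is an absolute constant $B$ such that the following holds for large $k$. Let the target be regular, let $e^{-k}\le|b|\le k^{-B}$, and let $\Cone$ be admissible for $j$. Suppose that some $h\perp\T$ with $\|h\|\le k^6|\lambda|$ satisfies $P_h\le P_q$ on $\Cone$, and
\begin{equation}\label{eq:wall}
P_q(u)\ge2\|h\|\dist(\psi(u),\T_j)+k^{-6}|\lambda|\qquad\text{for all unit }u\in\partial\Cone .
\end{equation}
Then for every $n\ge k$, $F$ has a local minimum with all neurons nonzero and $\|R\|\ge k^{-7}|\lambda|>0$.
\end{lemma}

The hypotheses do not involve $n$, so it remains to choose the signs. In fixed dimension, we find a reversed neuron surrounded by a fence of unreversed ones. The fence forces $P_q$ to be positive on $\partial\Cone$. In growing dimension no such fence is available. There we show that each neuron has little influence on $P_q$ near $v_1$, and choose signs that cancel these influences. The remaining curvature at $v_1$ is positive, and we can take $h=0$.

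Theorems~\ref{thm:count} and~\ref{thm:det} are simpler. There, every way out of a region around $u_1,\dots,u_k$ costs more than the loss attainable inside it.

\section{Proofs}\label{sec:proofs}

Throughout, $k$ is large. The letters $c,C$ denote positive constants, and $K$ denotes a power $k^C$ with an absolute exponent that does not depend on $B$. All of these may change from line to line. For operators, $\|\cdot\|$ is the spectral norm. We use three known facts.

\begin{fact}[\cite{Du}]\label{f:hyper}
For the uniform probability measure on $S^{d-1}$, a spherical harmonic $Y$ of degree $\nu$ satisfies $\|Y\|_4\le3^{\nu/2}\|Y\|_2$. Hence every polynomial $p$ of degree at most $\nu$ satisfies $\|p\|_4\le\sqrt{\nu+1}\,3^{\nu/2}\|p\|_2$.
\end{fact}

\begin{fact}[see {\cite[Appendix D]{Ba}}]\label{f:cos}
Fix $d$ and put $\sigma=(d+2)/2$. The eigenvalue of the kernel $|u^\top v|$ on spherical harmonics of even degree $\nu$ is nonzero, and its size is of order $(1+\nu)^{-\sigma}$. Hence $\|P_f\|_{H^\sigma(S^{d-1})}\le C_d\|f\|$ for even $f\in L^2$. Conversely, every even $p\in H^\sigma(S^{d-1})$ equals $P_f$ for an even $f$ with $\|f\|\le C_d\|p\|_{H^\sigma}$.
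\end{fact}

\begin{fact}[Bramble--Hilbert lemma, \cite{DS}]\label{f:bh}
Let $|\cdot|_{\sigma,\BB}$ be the top-order Sobolev--Slobodeckij seminorm on a fixed ball $\BB$. For every $f\in H^\sigma(\BB)$ there is a polynomial $p$ of degree less than $\sigma$ with $\|f-p\|_{H^\sigma(\BB)}\le C_{\sigma,\BB}|f|_{\sigma,\BB}$.
\end{fact}

\paragraph{Linearization errors.}
Let $u,w$ make an angle $\theta\le\pi/2$. The signs of $u^\top x$ and $w^\top x$ differ on a wedge of probability $\theta/\pi$. On this wedge, $|\bar u^\top x|$ and $|\bar w^\top x|$ are at most $\theta$ times the length of the projection of $x$ onto the plane of $u,w$. The even function $\psi(w)-D_uw$ equals $2|w^\top x|$ on the wedge and vanishes elsewhere. Therefore
\begin{gather}
\|\psi(w)-D_uw\|\le C|w|\theta^{3/2},\qquad\|D_w-D_u\|\le C\theta^{1/2},\label{eq:wedge}\\
|\ip{J_ua}{\psi(w)-D_uw}|\le C|w|\theta^2\big(|a^\perp|+\theta|a|\big),\label{eq:self}
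\end{gather}
where $a^\perp$ is the component of $a$ orthogonal to $u$.

\paragraph{The kernel.}
Let $\He_\ell$ be the projection onto Hermite polynomials of degree $\ell$. Then
\begin{equation}\label{eq:kernel}
\ip{\He_\ell\phi(u)}{\phi(v)}=c_\ell|u||v|(\bar u^\top\bar v)^\ell,\qquad\sum_\ell c_\ell t^\ell=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).
\end{equation}
Here $c_\ell=0$ for odd $\ell$, $c_\ell\asymp(1+\ell)^{-5/2}$ for even $\ell$, and $\sum c_\ell=\sum\ell c_\ell=1$. At unit vectors $u,v$, every derivative $\partial$ of order at most four in unit directions satisfies
\begin{equation}\label{eq:der}
\big|\partial\big(|u||v|(\bar u^\top\bar v)^\ell\big)\big|\le C(1+\ell)^4|u^\top v|^{\max\{\ell-4,0\}} .
\end{equation}
For even $\ell$ we have $\|\He_\ell R\|^2=c_\ell\big\|\sum_i|w_i|\bar w_i^{\otimes\ell}-\sum_j|v_j|\bar v_j^{\otimes\ell}\big\|_F^2$. Taking $\ell=0$, or contracting with $\bar v_j^{\otimes(\ell-1)}$ for even $\ell\geq 2$, gives
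\begin{gather}
\Big|\sum_i|w_i|-\sum_j|v_j|\Big|\le C\|R\|,\label{eq:mass}\\
\Big|\sum_i(\bar v_j^\top\bar w_i)^{\ell-1}w_i-\sum_i(\bar v_j^\top\bar v_i)^{\ell-1}v_i\Big|\le C\ell^{5/4}\|R\|.\label{eq:moment}
\end{gather}
By \eqref{eq:mass}, $F$ attains its minimum on every nonempty closed set. If $R=0$, all even moments agree. In that case every nonzero neuron lies on a target line, and each such line carries the same total norm in the two networks.

Write $J_j=J_{v_j}$, $Jy=\sum_jJ_jy_j$ for $y\in(\R^d)^k$, and $G=J^*J$. For even $\ell\ge2$, the diagonal blocks of $J^*\He_\ell J\preceq G$ are $c_\ell(\ell I-(\ell-1)\bar v_j\bar v_j^\top)\succeq c_\ell I$. Bounding the other blocks by \eqref{eq:der}, we get for even $\ell\geq4$
\begin{equation}\label{eq:gram}
G\succeq\tfrac12c_\ell I\qquad\text{whenever}\qquad Ck\ell^4\max_{i\ne j}|\bar v_i^\top\bar v_j|^{\ell-4}\le1 .
\end{equation}

The next two lemmas are proved in Section~\ref{sec:tech}.

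\begin{lemma}\label{lem:stab}
A Gaussian target with $2\le d\le k$ is regular w.h.p. For a regular target, the target lines make angles at least $k^{-5}$, and $G\succeq I/K$. Moreover, consider a network of any width with $\|R\|\le\beta$, where $e^{-k}\le\beta\le1$. Let $\R v_{j(i)}$ be a target line nearest to the nonzero neuron $w_i$, let $\theta_i$ be their angle, and choose $s_i=\pm1$ with $s_iw_i^\top v_{j(i)}\ge0$. Then
\[
\sum_i|w_i|\theta_i^2\le K\beta,\qquad\Big|\sum_{i:\,j(i)=j}s_iw_i-v_j\Big|\le K\beta\quad\text{for all }j.
\]
\end{lemma}

\begin{lemma}\label{lem:tune}
Fix $\gamma\in(0,1)$ and $B'>0$. Let $m=\lceil k^\gamma\rceil$ and $d\le m^{1/10}$. Given $m$ independent standard Gaussian vectors in $\R^d$, w.h.p.\ every $z$ with $|z|\le m^{1/10}$ is within $k^{-B'}$ of one of their subset sums.
\end{lemma}

\paragraph{The linearized residual.}
Write $q=b^\top x+\sum_jD_{u_j}(\epsilon_jy_j)$, and define $E_\epsilon a=(\epsilon_ja)_{j\le k}$ for $a\in\R^d$. Then $q=\lambda^\top x+Jy$ with $\lambda=b+E_\epsilon^\top y$. The condition $q\perp\T$ gives
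\begin{equation}\label{eq:lin}
J_j^*Jy=-\epsilon_j\lambda\quad(j\le k),\qquad b=A_\epsilon\lambda,\qquad A_\epsilon:=I+E_\epsilon^\top G^{-1}E_\epsilon .
\end{equation}
For a regular target it follows that $|b|/K\le|\lambda|\le|b|$ and $|y|\le K|b|$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove Lemma~\ref{lem:trap}. We then verify its hypotheses in each range of $d$, with $|\lambda|\ge k^{-C}$ for an absolute constant $C$.

\subsubsection{Proof of Lemma~\ref{lem:trap}}

Relabel so that $\Cone$ is admissible for $1$, and put $\beta=|b|$. Minimize $F$ over the closed set
\[
|w_j-u_j|\le k^{-11}\quad(2\le j\le k),\qquad w_i\in\Cone\quad\big(i\in I:=\{1,k+1,\dots,n\}\big),
\]
and let $R$ be the residual of a minimizer. The network $(u_j+\epsilon_jy_j)_{j\le k}$, padded with zeros, is feasible if $B$ is large. By \eqref{eq:wedge}, its residual is within $K\beta^{3/2}$ of $q$. Hence
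\begin{equation}\label{eq:comp}
\|R\|^2\le\|q\|^2+K\beta^{5/2}\le4\beta^2 .
\end{equation}

Apply Lemma~\ref{lem:stab}. For $2\le j\le k$, the line nearest to $w_j$ is $\R v_j$. Neurons in $\Cone$ whose nearest line is not $\R v_1$ have $\theta_i\ge k^{-6}$, so their total norm is at most $K\beta$. It follows that $|w_j-u_j|\le K\beta$ for $2\le j\le k$, and that some neuron in $\Cone$ is nonzero. In particular the constraints on $w_2,\dots,w_k$ are inactive, so $D_{w_j}^*R=0$. By \eqref{eq:wedge}, $|D_{u_j}^*R|\le K\beta^{3/2}$ for these $j$. Taking even parts shows that the Gram matrix of the maps $D_{u_j}$ is at least $I/K$. Thus the projection of $R$ onto $\T_1$ has norm at most $K\beta^{3/2}$.

Both $b^\top x-q$ and the functions $\psi(u_j)=D_{u_j}u_j$ lie in $\T$. So, by \eqref{eq:wedge}, $R-q-\sum_{i\in I}\psi(w_i)$ is within $K\beta^{3/2}$ of $\T$. Since $q-h\perp\T$,
\[
\ip{q-h}{R-q}\ge\sum_{i\in I}(P_q-P_h)(w_i)-K\beta^{5/2}\ge-K\beta^{5/2}.
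\]
Together with \eqref{eq:comp}, this gives
\[
\|R-q\|^2=\|R\|^2-\|q\|^2-2\ip q{R-q}\le2\|h\|\,\|R-q\|+K\beta^{5/2}.
\]
Hence $\|R-q\|\le2\|h\|+K\beta^{5/4}$. For unit $u\in\partial\Cone$, split $\psi(u)$ along $\T_1$ and $\T_1^\perp$, and use \eqref{eq:wall}:
\[
P_R(u)\ge P_q(u)-2\|h\|\dist(\psi(u),\T_1)-K\beta^{5/4}\ge\tfrac12k^{-6}|\lambda|.
\]
The last step holds for large $B$ because $|\lambda|\ge\beta/K$. Since $\|\psi(u)\|=\sqrt2$, we get $\|R\|\ge k^{-7}|\lambda|$.

Rescaling a neuron in $\Cone$ preserves feasibility, so $P_R(w_i)=0$ for $i\in I$. Thus no nonzero neuron lies on $\partial\Cone$. If some neurons are zero, divide a nonzero neuron of $\Cone$ equally between itself and them. This leaves $R$ unchanged and gives a minimizer in the interior of the feasible set. It is therefore a local minimum of $F$. \qed

\subsubsection{Fixed Dimension}

Here $c,C$ may depend on $d$. They do not depend on a small parameter $\delta>0$, which is fixed at the end in terms of $d$.

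\paragraph{Default signs.}
Let $g_0(x)=\sign\operatorname{Re}(x_1+\mathrm ix_2)^3$. This function is odd, and locally constant off a union $\mathcal Z$ of three hyperplanes. It depends only on the first two coordinates and is invariant under their rotation by $2\pi/3$. Hence $\E[g_0(x)x]=0$, and the open cone $\{g_0=-1\}$ lies in no half-space.

By compactness, we can choose finitely many unit vectors $p$, and closed balls $Q_p$ of radius at most $1/4$ about $p$ in the hyperplanes $\{u:p^\top u=1\}$, with two properties. The $Q_p$ generate disjoint cones inside $\{g_0=-1\}$, and
\begin{equation}\label{eq:charts}
\text{for every }a\in\R^d\text{ there is a }p\text{ such that }a^\top u\ge c|a|\text{ for all }u\in Q_p.
\end{equation}
The \emph{default} sign of $v_j$ is $\epsilon_j=g_0(v_j)$. With this sign, if $\R v_j$ meets $Q_p$, then $u_j$ points into $-Q_p$.

\paragraph{Cells.}
Fix disjoint closed balls inside $\{z\in\R^{d-1}:1<|z|<2\}$ such that any choice of one point from each is a $\delta$-net of the closed annulus. Let $N-1$ be their number, and set
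\[
\gamma=\frac1{2Nd},\qquad\eta=k^{-(1+\gamma)/(d-1)},\qquad M=\lceil k^{1-1/(2d)}\rceil,\qquad m=\lceil k^{\gamma/2}\rceil .
\]
The quantities $\sqrt k\log k$, $k\eta$ and $\eta^{2-d}$ are all $o(M)$.

Call a ball $\BB(o,4\eta)\subset Q_p$ a \emph{cell} if exactly $N$ target lines meet it, arranged as follows. One line, the \emph{core}, meets $\BB(o,\eta/4)$ and has $|v_j|\le1$. The others, the \emph{fence}, pass one each through the images of the fixed balls under $z\mapsto o+\eta z$.

Pack $Q_p$ with order $k^{1+\gamma}$ disjoint balls of radius $4\eta$. By the multinomial formula, each is a cell with probability $\Theta_\delta(k^{-\gamma N})$, and two of them are both cells with probability $1+o(1)$ times the product. The expected number of cells is $\Theta_\delta(k^\gamma M)$. By Chebyshev's inequality, w.h.p.\ each $Q_p$ contains $M$ disjoint cells. We select $M$ in each $Q_p$, and from now on use the word only for these.

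\paragraph{Choice of signs.}
Join two target lines if their angle is less than $\eta/10$. The expected number of paths with $\Delta=\lceil2/\gamma\rceil$ edges is at most $k(Ck^{-\gamma})^\Delta=o(1)$. So w.h.p.\ every component has angular diameter at most $\Delta\eta$. Also w.h.p., all but $o(k)$ lines are isolated vertices. Since $mk^{-\gamma}\to0$, w.h.p.\ each of the first $m$ lines is at angle more than $10\eta$ from all others, and so meets no cell. Cores are isolated by construction. Starting from the default signs, we make three changes.

First, reorient each component, if necessary, so that its vectors $u_j$ make acute angles with each other. This affects only lines within angle $(\Delta+1)\eta$ of $\mathcal Z$. Also reverse all cores, and set $\epsilon_j=1$ for $j\le m$. For the default signs, $b$ is a sum of centered i.i.d.\ vectors, so $|b|=o(M)$ w.h.p. The neurons near $\mathcal Z$ have expected total norm $O_\delta(k\eta)=o(M)$, and the first $m$ neurons have expected total norm $o(M)$. Each core changes $b$ by at most $2$. So now $|b|\le CM$ w.h.p.

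Second, w.h.p.\ each $Q_p$ is met by at least $ck$ isolated lines that meet no cell and have $j>m$ and $1\le|v_j|\le2$. Reversing one of them adds to $b$ a vector of length between $2$ and $4$ that points into $Q_p$. By \eqref{eq:charts} with $a=-b$, some such reversal lowers $|b|$ by at least $c$, as long as $|b|\ge C$. After at most $CM=o(k)$ reversals we reach $|b|\le C$.

Third, by Lemma~\ref{lem:tune}, we can reverse some of the first $m$ neurons so that $k^{-B}/4\le|b|\le k^{-B}$.

\paragraph{A global bound.}
We claim that for these signs
\begin{equation}\label{eq:energy}
\|Jy\|^2\le CM\eta^{-3}|\lambda|^2 .
\end{equation}
By construction, every $u_i$ is at angle at least $\eta/10$ from every $-u_j$. On the sphere, redefine $g_0$ to be $\pm1$ within angle $\eta/30$ of each $\pm\bar u_j$. Then convolve with a smooth zonal kernel of radius $\eta/100$. The result $g$ is odd, equals $1$ near each $\bar u_j$, and has $i$-th derivatives bounded by $C_i\eta^{-i}$. It is locally constant outside the $(\Delta+2)\eta$-neighborhood of $\mathcal Z$ and $CM$ caps of radius $\eta$. This exceptional set has measure at most $CM\eta^{d-1}$.

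The even function $u\mapsto-g(\bar u)\lambda^\top u$ therefore has squared $H^i$ norm at most $C_iM\eta^{d-1-2i}|\lambda|^2$ for each integer $i\ge1$. By interpolation the same bound holds for $i=\sigma$, where the exponent of $\eta$ is $-3$. By Fact~\ref{f:cos}, this function is $P_f$ for an even $f$ with $\|f\|^2\le CM\eta^{-3}|\lambda|^2$. Its gradient at $v_j$ is $J_j^*f=-\epsilon_j\lambda$. By \eqref{eq:lin}, $Jy$ is the projection of $f$ onto the range of $J$, and \eqref{eq:energy} follows.

\paragraph{A local bound.}
For $f\in L^2$, put $P_f^-(u)=P_f(-u)$ and $\lambda_f=\E[f(x)x]$. Then
\begin{equation}\label{eq:reflect}
P_f(u)=P_f^-(u)+2\lambda_f^\top u,\qquad\lambda_q=\lambda .
\end{equation}
For a cell with center $o$, let $e_o(f)=|P_f^-|_{\sigma,\BB(o,3\eta)}$. This seminorm vanishes on affine functions, so it depends only on the even part $f_{\rm ev}$ of $f$. Its square is superadditive over disjoint balls. So Fact~\ref{f:cos} gives
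\begin{equation}\label{eq:sum}
\sum_oe_o(f)^2\le C\|f_{\rm ev}\|^2 .
\end{equation}
Suppose that $P_f^-$ vanishes on the fence of the cell, and let $\tilde P(z)=P_f^-(o+\eta z)$ for $|z|\le3$. If $\delta$ is small, then
\begin{equation}\label{eq:local}
\|\tilde P\|_{C^1}+\|\tilde P\|_{H^\sigma}\le C\eta^{3/2}e_o(f),\qquad\text{and so}\qquad|P_f^-|\le C\delta\eta^{3/2}e_o(f)\ \text{ on }\partial\BB(o,\eta).
\end{equation}
Indeed, $\sigma-(d-1)/2=3/2$. So $\tilde P$ has seminorm $\eta^{3/2}e_o(f)$, and $H^\sigma$ embeds in $C^1$. The polynomial given by Fact~\ref{f:bh} is therefore bounded by $C\eta^{3/2}e_o(f)$ on a $\delta$-net of the annulus. For small $\delta$, its maximum modulus on the annulus is at most twice that on the net. All norms on polynomials of degree less than $\sigma$ are equivalent, which proves \eqref{eq:local}.

\paragraph{Applying Lemma~\ref{lem:trap}.}
Choose $p$ by \eqref{eq:charts} with $a=\lambda$. By \eqref{eq:energy} and \eqref{eq:sum}, some cell in $Q_p$ has $\eta^{3/2}e_o(q)\le C|\lambda|$. Let $j$ be its core. The cone $\Cone$ over $\BB(o,\eta)$ is admissible for $j$. In every cell, the core neuron points into the cell and the fence neurons point the opposite way. Since $q\perp\T$, the function $P_q$ and its gradient vanish at the core, while $P_q^-$ and its gradient vanish on the fence. By \eqref{eq:reflect} and \eqref{eq:local},
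\begin{equation}\label{eq:A1}
P_q\ge(2c-C\delta)|\lambda|\qquad\text{on }\partial\BB(o,\eta).
\end{equation}

Take smooth cutoffs $\omega_0,\omega_1$ with values in $[0,1]$, rescaled from fixed ones. Let $\omega_0$ equal $1$ on $\BB(o,\eta/2)$ and be supported in $\BB(o,\eta)$. Let $\omega_1$ equal $1$ on $\BB(o,2\eta)$ and be compactly supported in the interior of $\BB(o,3\eta)$. Extend
\[
\omega_1(u)P_q^-(u)+2\omega_0(u)\lambda^\top u
\]
evenly and homogeneously, and by zero elsewhere. By \eqref{eq:local} and Fact~\ref{f:cos}, this function is $P_h$ for an even $h$ with $\|h\|\le C\eta^{-3/2}|\lambda|\le k^6|\lambda|$. It agrees with $P_q$ near the core, with $P_q^-$ near the fence points, and with $0$ near all other target lines. So its gradient vanishes on every target line, and $h\perp\T$. On $\BB(o,\eta)$ we have $P_q-P_h=2(1-\omega_0)\lambda^\top u\ge0$.

It remains to bound the distance in \eqref{eq:wall}, which we do by duality. Let $f\perp\T_j$ with $\|f\|=1$. Then $P_f^-$ vanishes on every fence, and $P_f$ vanishes at every core other than $j$. Choose $p'$ by \eqref{eq:charts} with $a=\lambda_f$. By \eqref{eq:sum}, some cell in $Q_{p'}$ with core other than $j$ has $e_{o'}(f)\le CM^{-1/2}$. Evaluating \eqref{eq:reflect} at its core and using \eqref{eq:local} gives $|\lambda_f|\le C\eta^{3/2}M^{-1/2}$. Returning to our cell, where $e_o(f)\le C$, we get $|P_f|\le C\eta^{3/2}(\delta+M^{-1/2})$ on $\partial\BB(o,\eta)$. Taking the supremum over $f$,
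\begin{equation}\label{eq:A2}
2\|h\|\dist(\psi(u),\T_j)\le C(\delta+M^{-1/2})|\lambda|\qquad\text{on }\partial\BB(o,\eta).
\end{equation}
For $\delta$ small in terms of $d$ and $k$ large, \eqref{eq:A1} and \eqref{eq:A2} imply \eqref{eq:wall}. This proves case (i). \qed

\subsubsection{Growing Dimension}

Let $\rho=C_0^{-1/4}$, and let $L$ be the least even integer with $\rho^L\le k^{-100}$. In this part, $\Lambda$ denotes a quantity $(2^Ld)^C$ with $C$ independent of $C_0$, and may change from line to line. It absorbs constants and powers of $\log k$. We take $C_0$ so large that each of the finitely many $\Lambda$'s below is at most $k^{1/1000}$. By Markov's inequality, a bound in expectation then holds w.h.p.\ at the cost of a factor $\Lambda$, simultaneously for $d^{O(1)}$ nonnegative variables.

By rotation invariance we may fix $\bar v_1=e_1$. Let $\Ev$ be the event that $|\bar v_i^\top\bar v_j|\le\rho$ for all $i\ne j$. It fails with probability at most $k^2e^{-d\rho^2/2}\le k^{-100}$. On $\Ev$, \eqref{eq:gram} gives $G\succeq I/\Lambda$. Put $\He=\sum_{\ell\le L}\He_\ell$. By \eqref{eq:der}, on $\Ev$,
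\begin{equation}\label{eq:tail}
\big|\partial\ip{(I-\He)\phi(u)}{\phi(v)}\big|\le k^{-90}\quad\text{at }(u,v)=(\bar v_i,\bar v_j),\ i\ne j,
\end{equation}
for derivatives of order at most four in unit directions.

Let $\X$ consist of the functions $J_1e_i$ and $\chi_{il}=\partial_i\partial_l\He\phi(u)|_{u=e_1}$, for $i,l\le d$. They are even and have norm at most $\Lambda$, and $\X$ contains $\phi(e_1)=J_1e_1$. Let $\Pi$ be the projection onto the sum of the ranges of $J_2,\dots,J_k$. On $\Ev$, for $\chi\in\X$, write
\begin{equation}\label{eq:coef}
\Pi\chi=\sum_{j\ge2}J_ja_j(\chi),\qquad\text{so that}\qquad\sum_{j\ge2}|a_j(\chi)|^2\le\Lambda .
\end{equation}
Set $a_j=0$ off $\Ev$. These vectors depend only on the directions $\bar v_2,\dots,\bar v_k$. They measure the influence of neuron $j$ on the potential near $v_1$.

\begin{lemma}\label{lem:infl}
W.h.p., $|a_j(\chi)|\le\Lambda k^{-1/8}$ for all $j\geq 2$ and $\chi\in\X$, and the matrix $\Gamma=\big(\ip{\chi_{il}}{\Pi\phi(e_1)}\big)_{i,l}$ satisfies
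\[
\|\Gamma-\tau(I-e_1e_1^\top)\|\le\Lambda k^{-1/4}\qquad\text{for some }\tau\ge1/\Lambda .
\]
\end{lemma}

\begin{proof}
\emph{Fourth moments.} Let $\Pi_j$ be defined like $\Pi$ with index $j$ omitted, and put
\[
r=(I-\Pi_j)\chi,\qquad g_j(\chi)=J_j^*r,\qquad\Sigma_j=J_j^*(I-\Pi_j)J_j .
\]
Since $J_j$ is an isometry, $|g_j|\le\Lambda$ always. On $\Ev$ we have $I/\Lambda\preceq\Sigma_j\preceq I$, and
\begin{equation}\label{eq:loo}
(\Pi-\Pi_j)\chi=(I-\Pi_j)J_ja_j(\chi),\qquad g_j(\chi)=\Sigma_ja_j(\chi).
\end{equation}
The function $r$ does not depend on $v_j$. Let $Y=\E_{v_j}|g_j|^2=\ip r{\mathsf Cr}$, where $\mathsf C=\E J_jJ_j^*$. Exchangeability, \eqref{eq:coef} and \eqref{eq:loo} give $\E Y\le\Lambda/k$.

The empirical mean $\hat{\mathsf C}=\frac1{k-2}\sum_{i\ne1,j}J_iJ_i^*$ annihilates $r$, so $Y\le\Lambda\|\mathsf C-\hat{\mathsf C}\|_{\rm HS}$. Each $J_iJ_i^*$ has Hilbert--Schmidt norm $\sqrt d$, so $\E\|\mathsf C-\hat{\mathsf C}\|_{\rm HS}\le\sqrt{d/(k-2)}$. By the bounded differences inequality, $Y\le\Lambda k^{-1/2}$ except with probability $k^{-100}$. Hence $\E Y^2\le\Lambda k^{-3/2}$.

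Given $r$, the coordinates of $\tilde g=J_j^*\He r$ are polynomials of degree at most $L+1$ in $\bar v_j$. By Fact~\ref{f:hyper}, $\E_{v_j}|\tilde g|^4\le\Lambda(\E_{v_j}|\tilde g|^2)^2$. On $\Ev$, the function $(I-\He)r$ is the image under $I-\He$ of a combination of the $J_i$, $i\ne j$, with coefficients bounded by $\Lambda$. So \eqref{eq:tail} gives $|g_j-\tilde g|\le k^{-80}$ on $\Ev$. Off $\Ev$, both vectors are bounded by $\Lambda$. Therefore
\begin{equation}\label{eq:four}
\E|g_j|^4+\E|a_j|^4\le\Lambda\big(\E Y^2+k^{-50}\big)\le\Lambda k^{-3/2}.
\end{equation}
Summing over $j$ and applying Markov's inequality proves the first claim.

\emph{Concentration of $\Gamma$.} By \eqref{eq:loo}, on $\Ev$, replacing $\Pi$ by $\Pi_j$ changes $\Gamma_{il}$ by $g_j(\chi_{il})^\top a_j(\phi(e_1))$. Off $\Ev$ the change is at most $\Lambda$. The Efron--Stein inequality and \eqref{eq:four} give $\operatorname{Var}\Gamma_{il}\le\Lambda k^{-1/2}$. So $\|\Gamma-\E\Gamma\|\le\Lambda k^{-1/4}$ w.h.p.

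\emph{The mean of $\Gamma$.} The even, positively homogeneous functions in $L^2$ split into the spaces $\{|x|Y(\bar x)\}$, where $Y$ ranges over spherical harmonics of a given even degree $\nu$. These are inequivalent irreducible representations of $O(d)$. The operator $\E\Pi$ preserves their sum, commutes with $O(d)$, and satisfies $0\preceq\E\Pi\preceq I$. So it acts on the $\nu$-th space as a scalar $\mu_\nu\in[0,1]$.

Let $\phi_\nu(v)$ be the components of $\phi(v)$. For unit $u,v$ we have $\ip{\He\phi(u)}{\phi_\nu(v)}=\alpha_\nu Z_\nu(u^\top v)$, where $Z_\nu$ is the Gegenbauer polynomial with $Z_\nu(1)=1$. Since $\He$ commutes with $O(d)$, we have $\alpha_\nu=\|\He\phi_\nu(v)\|^2\ge0$. By \eqref{eq:kernel}, $\sum_\nu\alpha_\nu Z_\nu(t)=\sum_{\ell\le L}c_\ell t^\ell$.

For any polynomial $p$, the Hessian of $u\mapsto|u|p(\bar u^\top e_1)$ at $e_1$ is $(p(1)-p'(1))(I-e_1e_1^\top)$. Hence $\E\Gamma=\tau(I-e_1e_1^\top)$, where
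\[
\tau=\sum_\nu\mu_\nu\alpha_\nu\big(1-Z_\nu'(1)\big)=\sum_{\ell\le L}(1-\ell)c_\ell+\sum_\nu(1-\mu_\nu)\alpha_\nu\big(Z_\nu'(1)-1\big).
\]
The first sum on the right equals $\sum_{\ell>L}(\ell-1)c_\ell\ge cL^{-1/2}$. In the second, all terms with $\nu\ge2$ are nonnegative, because $Z_\nu'(1)=\nu(\nu+d-2)/(d-1)$. For $\nu=0$, note that $\phi_0=\E\phi(\bar v_2)$, and that the range of $\Pi$ contains the empirical mean of $\phi(\bar v_2),\dots,\phi(\bar v_k)$. Thus
\[
(1-\mu_0)\alpha_0\le\E\|(I-\Pi)\phi_0\|^2\le\frac1{k-1},
\]
and $\tau\ge1/\Lambda$.
\end{proof}

\paragraph{Cancelling the influences.}
Let $I_0=\{2,\dots,\lceil k^{3/4}\rceil\}$ and $I_1=\{\lceil k^{3/4}\rceil+1,\dots,k\}$. We claim that w.h.p.\ there are signs $\epsilon^0$, equal to $1$ outside $I_1$, such that
\begin{equation}\label{eq:coarse}
|b(\epsilon^0)|\le\Lambda,\qquad\Big|\sum_{j\ge2}\epsilon_j^0a_j(\chi)\Big|\le\Lambda k^{-1/8}\quad(\chi\in\X).
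\end{equation}
Replacing $v_j$ by $-v_j$ negates $a_j$ and fixes the other $a_i$. Hence $\E|\sum_{I_0}a_j|^2=\sum_{I_0}\E|a_j|^2\le\Lambda k^{-1/4}$, which handles the indices in $I_0$.

For $j\in I_1$, let $\xi_j=\pm1$ according to whether $|v_j|$ is above or below its median. These are fair signs, independent of the directions. The density of $|v_j|$ is bounded by an absolute constant, so $\E\,\xi_j|v_j|\ge c$. The matrix $\Xi=\sum_{I_1}\xi_jv_j\bar v_j^\top$ thus satisfies $\E\Xi\succeq(ck/d)I$ and $\E\|\Xi-\E\Xi\|_F^2\le kd$. It follows that w.h.p.\ the vector $z=\Xi^{-1}\sum_{I_1}v_j$ has $|z|\le\Lambda k^{-1/2}$. Also, $\E\|\sum_{I_1}\xi_ja_j\bar v_j^\top\|_F^2\le\Lambda$ by \eqref{eq:coef}. So w.h.p.\ the numbers $\tilde\epsilon_j=\xi_j\bar v_j^\top z$ lie in $[-1,1]$ and satisfy
\[
\sum_{I_1}\tilde\epsilon_jv_j=\sum_{I_1}v_j,\qquad\Big|\sum_{I_1}\tilde\epsilon_ja_j(\chi)\Big|\le\Lambda k^{-1/2}\quad(\chi\in\X).
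\]
Consider the polytope of points in $[-1,1]^{I_1}$ at which these $d(|\X|+1)$ linear forms take the same values as at $\tilde\epsilon$. A vertex of it has at most $d(|\X|+1)\le\Lambda$ coordinates other than $\pm1$. Round these to signs. Since w.h.p.\ $|v_j|\le\Lambda$ and $|a_j|\le\Lambda k^{-1/8}$ for all $j$, this proves \eqref{eq:coarse}.

\paragraph{Aiming the linear residual.}
We next show that $A_{\epsilon^0}\succeq(k^{3/4}/\Lambda)I$ w.h.p. For a unit vector $a$, let $y'_j=a$ on $I_0$ and $y_j'=0$ elsewhere. By Cauchy--Schwarz,
\[
|I_0|^2=\big((E_{\epsilon^0}a)^\top y'\big)^2\le(a^\top A_{\epsilon^0}a)\,\|Jy'\|^2\le(a^\top A_{\epsilon^0}a)\;\E_x\Big[|x|^2\Big(\sum_{I_0}\sign(v_j^\top x)\Big)^2\Big].
\]
The last factor does not depend on $a$ and has mean $d|I_0|$, which gives the bound.

Put $m=\lceil k^{1/20}\rceil$, $t=k^{-B-2}$ and $\Sigma=J_1^*(I-\Pi)J_1$. On $\Ev$ we have $I/\Lambda\preceq\Sigma\preceq I$ and $\|A_{\epsilon^0}\|\le\Lambda k$. Apply Lemma~\ref{lem:tune} to the first $m$ vectors indexed by $I_0$. Reversing some of their signs in $\epsilon^0$ gives $\epsilon$ with
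\[
|b(\epsilon)-tA_{\epsilon^0}\Sigma e_1|\le t .
\]
These are our final signs. Since $\|A_\epsilon-A_{\epsilon^0}\|\le\Lambda\sqrt{km}$, we still have $A_\epsilon\succeq(k^{3/4}/\Lambda)I$. Put $\zeta=k^{-3/40}$. Then \eqref{eq:lin}, \eqref{eq:coarse} and Lemma~\ref{lem:infl} give
\begin{equation}\label{eq:fine}
|\lambda-t\Sigma e_1|\le\Lambda\zeta t,\qquad\Big|\sum_{j\ge2}\epsilon_ja_j(\chi)\Big|\le\Lambda\zeta\quad(\chi\in\X).
\end{equation}
In particular, $t/\Lambda\le|\lambda|\le2t$ and $e^{-k}\le|b|\le k^{-B}$.

\paragraph{Applying Lemma~\ref{lem:trap}.}
By \eqref{eq:lin} and \eqref{eq:fine}, every $\chi\in\X$ satisfies
\begin{equation}\label{eq:small}
|\ip\chi{\Pi Jy}|=\Big|\lambda^\top\sum_{j\ge2}\epsilon_ja_j(\chi)\Big|\le\Lambda\zeta t .
\end{equation}
Since $Jy=(I-\Pi)J_1y_1+\Pi Jy$, the equation for $j=1$ in \eqref{eq:lin} reads $\Sigma y_1+J_1^*\Pi Jy=-\lambda$. Hence $|y_1+te_1|\le\Lambda\zeta t$.

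Let $f=\sum_{j\ge2}J_jy_j=\Pi Jy-\Pi J_1y_1$. By \eqref{eq:lin}, $\sum_j|y_j|\le\Lambda kt$. By \eqref{eq:tail}, the entries of $\nabla^2P_f(e_1)$ are within $k^{-80}t$ of $\ip{\chi_{il}}f$. By \eqref{eq:small} and the bound on $y_1$, these are within $\Lambda\zeta t$ of $t\Gamma_{il}$. So Lemma~\ref{lem:infl} gives
\[
\|\nabla^2P_f(e_1)-t\tau(I-e_1e_1^\top)\|\le\Lambda\zeta t .
\]
By \eqref{eq:der}, the third derivatives of $P_f$ are at most $\Lambda kt$ within distance $k^{-2}$ of $e_1$.

Let $u$ be a unit vector at angle $\theta\le k^{-2}$ from $e_1$. Since $q\perp\T$ and $\psi(u)-D_{e_1}u$ is even,
\[
P_q(u)=\ip f{\psi(u)-D_{e_1}u}+\ip{J_1y_1}{\psi(u)-D_{e_1}u}.
\]
The first term is the remainder in the first-order Taylor expansion of $P_f$ at $e_1$. The second is bounded by \eqref{eq:self}. Altogether,
\[
P_q(u)\ge\tfrac12t\tau\sin^2\theta-\Lambda t\theta^2(\zeta+k\theta)\ge t\theta^2/\Lambda .
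\]
So Lemma~\ref{lem:trap} applies with $h=0$ and the cone of half-angle $k^{-2}$ about $v_1$. This proves case (ii). \qed

\subsection{Proof of Theorem~\ref{thm:count} and Corollary~\ref{cor}}

\paragraph{Part (b).}
We may assume $d\le k$, since otherwise the claim is empty. We may also assume that the target is regular. Let $B$ be a large absolute constant.

Condition on the unordered pairs $\{v_j,-v_j\}$, which determine regularity. The $2^k$ signed sums lie in $[-k^2,k^2]^d$. Divide this cube into at most $k^{C'd}$ boxes of diameter at most $k^{-B}$. The true signs are uniformly distributed. So with probability at least $1-1/k$, the box containing $\sum_jv_j$ contains at least $2^kk^{-C'd-1}$ signed sums. Hence at least $\lfloor2^kk^{-Cd}\rfloor$ patterns $\epsilon\ne(1,\dots,1)$ have $|b(\epsilon)|\le k^{-B}$. We construct a minimum for each.

Let $\omega:[0,\pi]\to[0,1]$ be continuous, equal to $1$ on $[0,k^{-6}]$ and to $0$ beyond $2k^{-6}$. The masses
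\[
t_j=\sum_i|w_i|\,\omega\big(\angle(w_i,-u_j)\big)
\]
are continuous in the weights. Minimize $F$ subject to $\max_jt_j\le k^{-5}$. The network $u_1,\dots,u_k$, padded with zeros, is feasible. So the minimizer has $\|R\|\le k^{-B}$.

By Lemma~\ref{lem:stab}, \eqref{eq:mass} and Cauchy--Schwarz, $\sum_i|w_i|\theta_i\le Kk^{-B/2}$. Consider the neurons nearest to $\R v_j$. Up to errors $Kk^{-B/2}$, they have total norm $t_j$ on the side of $-u_j$, and total norm $|v_j|-t_j\ge k^{-4}/2$ on the side of $u_j$. The odd part of $R$ is $(\sum_iw_i-\sum_jv_j)^\top x$, and its coefficient is within $Kk^{-B/2}$ of $b-2\sum_jt_j\bar u_j$. Hence
\[
\Big|\sum_jt_j\bar u_j\Big|\le Kk^{-B/2}.
\]
For each $j$, at least one neuron is nearest to $\R v_j$ on the side of $u_j$, and such neurons contribute to none of the masses. Every other neuron contributes to at most one. So at most $n-k\le d/2$ of the $t_j$ are nonzero. Regularity gives $|\sum_jt_j\bar u_j|\ge k^{-5}\max_jt_j$. For large $B$ the constraint is therefore inactive, and the minimizer is a local minimum of $F$.

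Suppose its loss is zero, and let $S=\{j:\epsilon_j=-1\}\ne\emptyset$. Then $\sum_jt_j\bar u_j=b/2=-\sum_{j\in S}v_j$. Almost surely, no subset sum lies in the span of fewer than $d$ target vectors unless they include all its summands. By linear independence, $t_j=|v_j|>k^{-5}$ for $j\in S$, a contradiction.

Finally, the minimum has mass at most $k^{-5}$ within angle $k^{-6}$ of $-u_j$, and mass at least $k^{-4}/4$ within that angle of $u_j$. It therefore determines $\epsilon$, so the minima are distinct.

\paragraph{Part (a).}
For a small constant $c$ and $d\le ck/\log k$, part (b) gives at least $\lfloor2^{k/2}\rfloor$ minima. For larger $d$, divide the target by $\sqrt d$. By standard Gaussian concentration, the hypotheses of Theorem~\ref{thm:det} hold w.h.p.\ with $\rho=1/2$ and $\kappa\le C\sqrt{\log k}$. Every nonempty subset sum is almost surely nonzero, and $|\sum_{j\in S}v_j|\le\kappa\sqrt{|S|}$. So the theorem applies to all $S$ with $1\le|S|\le k/\log^9k$. There are at least $2^{k/\log^9k}$ such sets.

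\paragraph{The corollary.}
Use part (b) for $2N\le d\le ck/\log k$, and Theorem~\ref{thm:main}(i) for the finitely many $d<2N$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Constants here may depend on $\rho$. Let $\epsilon_j=-1$ exactly on $S$, so that $b=-2\sum_{j\in S}v_j$. Choose an even $\ell\asymp\log k$ with $((1+\rho)/2)^{\ell-1}\le k^{-2}$. Consider the box $\max_j|w_j-u_j|\le\zeta$, where $\zeta=c/\ell$ and $c$ is small. In the box, $|\bar v_j^\top\bar w_i|\le(1+\rho)/2$ for $i\ne j$. So \eqref{eq:moment} gives
\[
|w_j-u_j|\le C\ell^{5/4}\|R\|+C\ell\zeta^2+C/k .
\]
Hence $\|R\|\ge c\log^{-9/4}k$ on the boundary of the box.

The point $w_j=u_j-b/k$ lies in the box, and its residual has no odd part. Explicitly,
\[
R=-\frac{b^\top x}k\int_0^1f_t\,dt,\qquad f_t=\sum_j\sign\big((u_j-tb/k)^\top x\big).
\]
Let $\Gamma_t$ be the Gram matrix of the vectors $u_j-tb/k$ after normalization, so that $\|\Gamma_t\|\le C\kappa^2$. We have $\|f_t\|^2=\frac2\pi\sum_{i,j}\arcsin(\Gamma_t)_{ij}$. The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to one. Entrywise positive powers of a correlation matrix do not increase its spectral norm. Thus $\|f_t\|^2\le Ck\kappa^2$. Splitting according to whether $|\bar b^\top x|\le3\sqrt{\log k}$, and using $|f_t|\le k$ otherwise, we get
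\[
\|R\|\le C\kappa|b|\sqrt{\log k/k}\le C\log^{-5/2}k .
\]
For large $k$ this is below the boundary value. So the minimum over the box is attained in its interior.

Zero loss in the box would force $w_j=u_j$ for all $j$, and then $R=b^\top x\ne0$. So the local minimum is spurious. Its neuron directions determine $S$, so different sets give distinct minima. \qed

\subsection{Technical Proofs}\label{sec:tech}

\subsubsection{Proof of Lemma~\ref{lem:stab}}

Let $r=\lfloor d/2\rfloor\ge1$. The vector $v_j$ is within $k^{-4}$ of the span of $r$ given others with probability at most $k^{-4(d-r)}\le k^{-4r}$. There are at most $k^{r+1}$ choices, so the total probability is at most $k^{-2}$. Also $\max_j|v_j|\le k$ w.h.p. This proves regularity. The bound on the angles follows from the definition, and \eqref{eq:gram} with $\ell=2k^{12}$ gives $G\succeq I/K$.

Use the same $\ell$ in \eqref{eq:moment}. By \eqref{eq:mass}, $\sum_i|w_i|\le K$. A neuron with $j(i)\ne j$ is at angle at least $k^{-5}/2$ from $\R v_j$, so $|\bar v_j^\top\bar w_i|^{\ell-1}\le e^{-k}$. The same holds for $v_i$ with $i\ne j$. Therefore
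\begin{equation}\label{eq:cluster}
\Big|\sum_{i:\,j(i)=j}s_i\cos^{\ell-1}(\theta_i)\,w_i-v_j\Big|\le K\beta .
\end{equation}
Take the inner product with $\bar v_j$, sum over $j$, and compare with \eqref{eq:mass}. This gives $\sum_i|w_i|(1-\cos^\ell\theta_i)\le K\beta$. The first bound follows because $1-\cos^\ell\theta\ge\sin^2\theta$. The second follows from \eqref{eq:cluster} because $1-\cos^{\ell-1}\theta\le1-\cos^\ell\theta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tune}}

As in \cite{Be}, we use the second moment method and amplification. Put $\tau=k^{-B'-2}$, $r=\lfloor\sqrt m\rfloor$ and $p=C'd$, where $C'=C'(\gamma,B')$ is a large integer. Fix $z$ with $|z|\le1$, and take $p$ disjoint blocks of $r$ vectors. Let $X$ count the choices of one vector from each block whose sum lies in $z+[-\tau,\tau]^d$. Each choice succeeds with probability at least $e^{-2}\pi_0$, where $\pi_0=(2\tau)^d(2\pi p)^{-d/2}$. So $\E X\ge1$ for large $C'$.

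If two choices agree in $s<p$ blocks, their sums have correlation $s/p$. Bounding the joint density by its maximum, both succeed with probability at most
\[
\pi_0^2(1-s/p)^{-d/2}\le\pi_0^2\,p^s .
\]
Here we used $(1-s/p)^{-1}\le p^{s/(p-1)}$, which follows from convexity of the logarithm of the left side. For two independent uniform choices, $s$ is binomial with parameters $p$ and $1/r$, so the mean of $p^s$ is at most $e^{p^2/r}\le e$. Thus $\E X^2\le(1+e^5)(\E X)^2$, and $X>0$ with probability at least $1/(1+e^5)$.

Repeat with $\lceil m^{1/5}\rceil$ disjoint collections of vectors. The failure probability falls to $\exp(-cm^{1/5})$. A $\tau$-net of the unit ball has $\exp(O(m^{1/10}\log k))$ points. So, except with probability $\exp(-cm^{1/5})$, this group of $O(m^{4/5})$ vectors has a subset sum within $2\tau\sqrt d$ of every point of the unit ball.

Finally, take $\lceil m^{1/10}\rceil$ disjoint groups, which use $O(m^{9/10})\le m$ vectors. Given $z$ with $|z|\le m^{1/10}$, approximate $z/\lceil m^{1/10}\rceil$ in each group and add the results. The total error is at most $k^{-B'}$. \qed

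\end{document}
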